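# On the oracle complexity of strongly convex augmented Lagrangian subproblems with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some augmented Lagrangian (AL) methods for mathematical programs with complementarity constraints (MPCCs) keep the complementarity set in the subproblems and ask an inner solver for an $\varepsilon$-M-stationary point. We determine the dimension-free worst-case order of this task for strongly convex objectives with Lipschitz gradient and condition number $\kappa$. For $\kappa=1$, one projection solves it. We prove that for every $\kappa>1$, in sufficiently high dimension, every deterministic algorithm needs $c(\kappa)\varepsilon^{-2}$ evaluations, even if each evaluation returns the derivatives of all orders. The projected gradient method attains this order. The constant $c(\kappa)$ is exponentially small in a power of $1/(\kappa-1)$, and we show that this is unavoidable. For $\kappa\ge37$, the lower bound extends to randomized algorithms and to C-stationarity, with an absolute constant and $O(\varepsilon^{-2}\log(1/\varepsilon))$ variables.

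## 1 Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X=\{(w,y,z)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m\mid 0\le y\perp z\ge0\},\tag{1}$$

where $f$ is smooth. It is the subproblem of the AL method of Guo and Deng [7], which moves the complementarity constraints of an MPCC to slack variables and penalizes everything else; see also [3, 9].

Andreani, da Rosa and Secchin [1] proved that the multipliers of this method are bounded under conditions of quasi-normality type. Their analysis takes for granted an inner solver that delivers $\varepsilon$-M-stationary points of (1) as $\varepsilon\to0$. They observe that the projected gradient solver of [7] fails to reach high accuracy on ill-conditioned problems, and they suggest developing Newton-type solvers.

This raises the question of what good conditioning and higher derivatives can achieve in (1). The usual guarantee for projected gradient methods is $O(\varepsilon^{-2})$ evaluations; see [15] for a recent instance with complementarity constraints. The known lower bounds of this order rely on nonconvex objectives, either without constraints [4] or over convex sets [16]. If $f$ is strongly convex, on the other hand, (1) is a convex problem on each of the $2^m$ branches of $X$, and each branch can be solved with $O(\log(1/\varepsilon))$ evaluations. If $\nabla^2f=I$, one projection gives a global solution. One would therefore expect a fast method at least when $\nabla^2 f$ is everywhere close to $I$.

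We show that no deterministic method has such a guarantee independently of the dimension. Our results are the following.

- *The optimal order for every condition number.* For each $\kappa>1$, deterministic algorithms need $c(\kappa)\varepsilon^{-2}$ evaluations of $f$ and all its derivatives to find an $\varepsilon$-M-stationary point, in the worst case over all dimensions (Theorem 2). Projected gradient matches this order (Proposition 1).

- *The size of the constant.* For $\kappa\le2$ we obtain $c(\kappa)=\exp(-C(\kappa-1)^{-6})$. Exponential smallness is necessary, because a simple method converges linearly down to accuracy $\exp(-c/(\kappa-1))$ (Proposition 2).

- *Randomized methods and C-stationarity.* For $\kappa\ge37$, explicit instances with $O(\varepsilon^{-2}\log(1/\varepsilon))$ variables give the same order for randomized algorithms, even for C-stationarity (Theorem 3).

Problem (1) is itself an MPCC that satisfies MPCC-LICQ at every feasible point. The bounds therefore apply to any MPCC method that accesses $f$ through its derivatives, and they have nothing to do with unbounded multipliers or large penalty parameters. Our function class has no uniform bound on third derivatives. We know of no earlier oracle lower bound for (1) that is polynomial in $1/\varepsilon$ at a fixed condition number.

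The main step is to simulate a variable with almost no curvature, using a function whose Hessian is almost the identity. Several tools come from earlier work. Resisting oracles are due to Nemirovski and Yudin [11], and our chain of hidden directions is modelled on Carmon, Duchi, Hinder and Sidford [4]. Building worst-case functions by interpolation follows [13]. The shift in Lemma 1 is in the spirit of the Lipschitz maps without approximate fixed points of Lin and Sternfeld [10].

Section 2 fixes the model and proves the upper bounds. Section 3 constructs the variable just described. Section 4 contains the lower bounds, and section 5 discusses their scope.

**Notation** The norm $\|\cdot\|$ is Euclidean, Hilbertian or the induced operator norm, and $t_+=\max\{t,0\}$. For $S\subset(0,1)$, $|S|$ is its Lebesgue measure and $S^c$ its complement. The letter $C$ denotes absolute constants, which may change from line to line.

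## 2 Preliminaries

**Definition 1.** *A point $x\in X$ is* $\varepsilon$-C-stationary *for $f$ if there is $\pi$ with $\|\pi\|\le\varepsilon$ such that $\nabla f(x)-\pi=(0,u,v)$ and, for all $i$,*

$$u_iy_i=v_iz_i=0,\qquad u_iv_i\ge0.\tag{2}$$

*It is* $\varepsilon$-M-stationary *if $\pi$ can be chosen so that, in addition,*

$$\max\{u_i,v_i\}\ge0\quad\text{for all } i.\tag{3}$$

For $\varepsilon=0$ these are the usual notions [1, 12]. Being $\varepsilon$-M-stationary means $\operatorname{dist}(-\nabla f(x),N_{\lim}(x))\le\varepsilon$, where $N_{\lim}$ is the limiting normal cone to $X$. This is the test in Step 1 of [1, Algorithm 1].

Let $\mathcal F_\kappa$ be the class of $C^\infty$ functions on $\mathbb R^{n+2m}$, with $n$ and $m$ arbitrary, such that

$$I\preceq\nabla^2f(x)\preceq\kappa I\quad\text{for all }x,\qquad\|\nabla f(0)\|\le1.$$

Since $X$ is a cone, normalizing the two constants to $1$ is only a choice of units.

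A *query* at a point of $\mathbb R^{n+2m}$, feasible or not, returns the value and all derivatives of $f$ there. A *deterministic algorithm* knows $n,m,\kappa,\varepsilon$ and chooses each query as an arbitrary function of the previous answers. A *randomized algorithm* also uses a random seed. The output counts as a query.

We use the following extension theorem.

**Theorem 1** (Wells [14]; see also [2])**.** *Let $E$ be a subset of a Hilbert space $\mathcal H$, and let $g:E\to\mathbb R$, $G:E\to\mathcal H$ and $M>0$. There is a function on $\mathcal H$ with $M$-Lipschitz gradient whose value and gradient on $E$ are $g$ and $G$ if and only if, for all $q,q'\in E$,*

$$\Big|g(q')-g(q)-\tfrac12\langle G(q)+G(q'),q'-q\rangle\Big|+\frac{\|G(q)-G(q')\|^2}{4M}\le\frac M4\|q-q'\|^2.\tag{4}$$

### 2.1 Upper bounds

The first bound is standard.

**Proposition 1.** *For $f\in\mathcal F_\kappa$, the projected gradient method started at $0$ with step $1/(2\kappa)$ finds an $\varepsilon$-M-stationary point within $\lceil9\kappa\varepsilon^{-2}\rceil$ iterations.*

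*Proof.* A step $\Delta=x^+-x$ decreases $f$ by at least $\kappa\|\Delta\|^2/2$, and $f(0)-\inf f\le1/2$. Hence one of the first $K$ steps has $\|\Delta\|^2\le1/(\kappa K)$. Since $-\nabla f(x)-2\kappa\Delta\in N_{\lim}(x^+)$, the point $x^+$ is $3\kappa\|\Delta\|$-M-stationary. □

For $\kappa$ near $1$, a long phase of linear convergence is obtained by becoming gradually more reluctant to change branch.

**Proposition 2.** *Let $\kappa>1$ and $K=\lfloor(\kappa+1)/(18(\kappa-1))\rfloor$. There is a deterministic algorithm whose queries $x^0,x^1,\dots$ are such that $x^{k+1}$ is $2^{-k}$-M-stationary for all $f\in\mathcal F_\kappa$ and $0\le k\le K$.*

*Proof.* Put $\tau=2/(1+\kappa)$. The map $F(x)=x-\tau\nabla f(x)$ is Lipschitz with constant $\delta=(\kappa-1)/(\kappa+1)$. Let $x^0=0$, $F^k=F(x^k)$ and $\lambda_k=1-k/(K+1)$.

Each pair has a marked side, initially one on which $F^0$ is largest. At step $k$, let $P$ and $Q$ be the marked and unmarked components of $F^k$ in a pair, and move the mark if $P_+<\lambda_kQ_+$. Afterwards $P_+\ge\lambda_kQ_+$ holds in every pair. Define $x^{k+1}$ to equal $F^k$ in the free variables, $P_+$ on the marked sides, and $0$ elsewhere.

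Since $P\le0$ implies $Q\le0$, the vector $(x^{k+1}-F^k)/\tau$ satisfies (2) and (3) at $x^{k+1}$. Its distance from $\nabla f(x^{k+1})$ is at most $\|x^{k+1}-x^k\|/\tau$.

Let $1\le k\le K$, and let $D$ be the norm of $F^k-F^{k-1}$ in one pair. If the mark stays, the pair moves by at most $D$. If it moves, then in terms of the old marking

$$\lambda_{k-1}Q^k-D\le P^{k-1}_+\le\lambda_kQ^k+D.$$

Thus $Q^k\le2(K+1)D$, and the pair moves by at most $2Q^k+D\le9KD$. Consequently $\|x^{k+1}-x^k\|\le9K\delta\|x^k-x^{k-1}\|$. We conclude from $9K\delta\le1/2$ and $\|x^1\|\le\tau$. □

## 3 Sliding variables

In this section $q=(w,y,z)$ has a single free variable $w$, on which a force $a$ acts.

**Definition 2.** *A function $H$* slides at $q$, *with constants $(\gamma,\sigma)$, if for every $a\in[-1,1]$ such that $q$ is $\sigma$-M-stationary for $H-aw$ we have*

$$|w|\le3,\qquad\text{and}\qquad\operatorname{sign}(a)\,w\ge\tfrac12\ \text{ if }|a|\ge\gamma.\tag{5}$$

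Over a convex set, if $\nabla^2H\approx I$, the forces $\pm\gamma$ give minimizers at distance $O(\gamma)$ from each other. Over $X$ we shall obtain (5) with both $\gamma$ and $\|\nabla^2H-I\|$ arbitrarily small.

The variable $w$ will follow the proportion of pairs that lie on the $y$-side. Whenever many pairs lie on the side opposed to the force, a few of them will be driven to the corner $(0,0)$, where they violate stationarity. We first need a stable way of selecting those few.

### 3.1 A stable selection

**Lemma 1.** *For every $\theta\in(0,1)$ there are $\alpha\in[e^{-C/\theta},1/32]$ and a map $A$, assigning to each measurable $S\subset(0,1)$ a function $A(S)\in L^2(0,1)$ with values in $[0,1]$, such that*

1. $\|A(S)\|^2\le\theta$;
2. $\|A(S)-A(S')\|^2\le\theta\,|S\triangle S'|$;
3. *if $|S|\ge1/8$, then $|S\cap\{A(S)=1\}|\ge\alpha$.*

*Proof.* Fix an integer $J\ge1$, and put $\zeta=1/(64J)$ and $\ell_j=\zeta2^{-j}$ for $1\le j\le J$. View $(0,1)$ as a probability space generated, up to null sets, by independent standard Gaussians $\eta_{n,j}$, with $n\ge1$ and $1\le j\le J$. Let $\mathcal G_n$ be generated by the $\eta_{k,j}$ with $k\le n$. For $n\ge0$ set

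$$p_n=\mathbb E[1_S\mid\mathcal G_n],\qquad V_n=\|1_S-p_n\|^2=\mathbb E[p_n(1-p_n)],\qquad a_n=(V_{n-1}-V_n)^{1/2},$$

where $V_{-1}=V_0+1$. Then $V_n\downarrow0$, $a_0=1$, and $a_n=\|p_n-p_{n-1}\|$ for $n\ge1$.

Primes refer to a second set $S'$, and $h=|S\triangle S'|$. The function $p(1-p)$ is $1$-Lipschitz on $[0,1]$, and martingale differences are orthogonal. Hence

$$|V_n-V_n'|\le h,\qquad\sum_n(a_n-a_n')^2\le h.\tag{6}$$

*Step 1: Gaussians that are almost independent of $S$.* Define the numbers

$$b_{n,j}=\min\{a_n,\sqrt{\ell_j}\},\qquad\chi_{n,j}=\min\{1,\ (4-V_n/\ell_j)_+,\ (V_{n-1}/\ell_j-1)_+\},$$

and the centred Gaussian variables

$$\xi_j=\ell_j^{-1/2}\sum_{n\ge0}b_{n,j}\chi_{n,j}\,\eta_{n+1,j}.$$

The vectors $(\xi_j,\xi_j')$ are independent for different $j$. The intervals $[V_n,V_{n-1}]$ have lengths $a_n^2$ and cover $(0,1]$, and $\chi_{n,j}=1$ for those that meet $[2\ell_j,3\ell_j]$. Therefore $\operatorname{Var}\xi_j\ge1$. Moreover $\chi_{n,j}>0$ requires $V_n<4\ell_j$, so $\sum_{n:\chi_{n,j}>0}b_{n,j}^2\le5\ell_j$.

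Omitting indices, we have

$$|b\chi-b'\chi'|\le|b-b'|\min\{\chi,\chi'\}+|\chi-\chi'|\,(b1_{\chi>0}+b'1_{\chi'>0}).$$

If the first term is nonzero, then $a_n^2$ or $a_n'^2$ is less than $\ell_j$, and hence $V_{n-1}$ or $V'_{n-1}$ lies in $(\ell_j,5\ell_j)$. For each $n$ this allows at most six values of $j$. By (6), the squares of the first terms sum to at most $6h$.

Also by (6), $|\chi-\chi'|\le\min\{1,h/\ell_j\}$. The squares of the second terms thus sum to at most $20\sum_j\min\{\ell_j,h^2/\ell_j\}\le80h$. With $\delta_j=\|\xi_j-\xi_j'\|$, we obtain

$$\sum_j2^{-j}\delta_j^2\le CJh.\tag{7}$$

Let $E_j=\{\xi_1>0,\dots,\xi_j>0\}$, so that $|E_j|=2^{-j}$. Let $n_j$ be the first $n$ with $V_n<4\ell_j$. The variable $\xi_j$ is independent of the $\sigma$-field generated by $\mathcal G_{n_j}$ and $\xi_1,\dots,\xi_{j-1}$. Since $\mathbb E|1_S-p_{n_j}|=2V_{n_j}<8\ell_j$,

$$|S\cap E_j|-\tfrac12|S\cap E_{j-1}|=\mathbb E\big[(1_S-p_{n_j})1_{E_{j-1}}(1_{\xi_j>0}-\tfrac12)\big]\ge-4\ell_j.$$

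Multiplying by $2^j$ and summing gives

$$2^J|S\cap E_J|\ge|S|-1/16.\tag{8}$$

*Step 2: the map $A$.* With $\Lambda=2^{1/4}$, put

$$Y_k=\min\Big\{1,\ 448\min_{j\le k}\Lambda^{k-j}(\xi_j)_+\Big\},\qquad A(S)=\min\Big\{1,\ \frac2J\sum_{k=1}^JY_k\Big\}.$$

As $Y_k\le1_{E_k}$, we have $\|A(S)\|\le5/J$.

Conditionally on $E_J$, each $\xi_j$ has density at most $1$. Hence

$$\mathbb P(Y_k<1\mid E_J)\le\frac1{448}\sum_{i\ge0}\Lambda^{-i}\le\frac1{64}.$$

If $A(S)<1$, more than half of the $Y_k$ are less than $1$. Markov's inequality gives $\mathbb P(A(S)<1\mid E_J)\le1/32$. Together with (8), this proves item 3 with $\alpha=2^{-J}/32$.

For item 2, note that $|A(S)-A(S')|\le(C/J)(Z+Z')$, where

$$Z=\sum_{j}\sum_{k\ge j}\Lambda^{k-j}|\xi_j-\xi_j'|\,1_{E_k}$$

and $Z'$ has $E_k'$ in place of $E_k$. Let $j\le i$, $k\ge j$ and $l\ge i$. Discarding the sign conditions on $\xi_j$ and $\xi_i$ and using independence, we get

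$$\mathbb E\big[|\xi_j-\xi_j'|\,|\xi_i-\xi_i'|\,1_{E_k}1_{E_l}\big]\le4\delta_j\delta_i2^{-\max\{k,l\}}\le4\delta_j\delta_i2^{-k/3-2l/3}.$$

Since $\Lambda<2^{1/3}$, the sums over $k$ and $l$ are geometric, and

$$\mathbb EZ^2\le C\sum_{j\le i}(2^{-j/2}\delta_j)(2^{-i/2}\delta_i)\,2^{-(i-j)/6}\le C\sum_j2^{-j}\delta_j^2.$$

The same holds for $Z'$. By (7), $\|A(S)-A(S')\|^2\le Ch/J$. It remains to take $J=\lceil C/\theta\rceil$. □

### 3.2 A continuum of pairs

Let $\mathcal H=\mathbb R\times L^2(0,1)\times L^2(0,1)$. We write its elements as $q=(w,x)$, where $x=(y,z)$ has one pair for each point of $(0,1)$.

**Lemma 2.** *Let $\delta,\gamma\in(0,1/2]$. There are a number $\sigma_0\in[\exp(-C\gamma^{-2}\delta^{-4}),1/12]$ and a function $g:\mathcal H\to\mathbb R$, with $\delta$-Lipschitz gradient and $\|\nabla g(0)\|\le C/\delta$, that have the following property. For every $R>0$ there is $\tau>0$ such that (5) holds whenever*

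1. *$\|q\|\le R$, $|a|\le1$, and $0\le y\perp z\ge0$ almost everywhere;*
2. *$q-\nabla g(q)-\pi=(a,u,v)$ for some $\pi$ with $\|\pi\|\le\sigma_0$;*
3. *(2) and (3) hold almost everywhere outside a set $N$ with $|N|\le\tau$, and $x=0$ on $N$.*

*Proof.* We prescribe the minimizer of $\frac12\|q\|^2-g(q)-aw$ on every branch, and then apply Theorem 1.

*Step 1: the data.* Let $B\ge2$, to be fixed below, and take $A$ and $\alpha$ from Lemma 1 with $\theta=\gamma^2/B^4$. A measurable set $S$ encodes the branch on which $y=0$ on $S$ and $z=0$ on $S^c$.

For $|a|\le1$, let $A_a=A(S)$ if $a\ge0$ and $A_a=A(S^c)$ otherwise. Put

$$b=B-(B+1)\min\{1,(2|a|/\gamma-1)_+\}A_a,\qquad r=(b_+^2+4|a|)^{1/2}.$$

Let $F=(F^y,F^z)$ be $(r,b)$ if $a\ge0$ and $(b,r)$ otherwise. Then, pointwise,

$$(F^y_+)^2-(F^z_+)^2=4a.\tag{9}$$

Let $x=(0,F^z_+)$ on $S$ and $x=(F^y_+,0)$ on $S^c$. With $\nu=1-2|S|$, we prescribe the point, gradient and value

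$$q=(\nu+a,\ x),\qquad G=(\nu,\ F),\qquad g=\tfrac12\|q\|^2-\tfrac12a^2.$$

*Step 2: the gradients.* Take two parameter values $(S,a)$ and $(S',a')$. Put $h=|S\triangle S'|$ and $D^2=\|q-q'\|^2+\|F-F'\|^2$.

We have $r^2\ge2\gamma$ everywhere. We also have $r\ge B/2$ outside $\{A_a>1/4\}$, a set of measure at most $16\theta$. On $S\triangle S'$ the pairs $x$ and $x'$ lie on different sides, so $r\le|x-x'|+|F-F'|$ there. Thus $\int_{S\triangle S'}r^2\le2D^2$, which gives

$$h\le D^2/\gamma,\qquad h\le16\theta+8D^2/B^2.$$

As $h\le1$, it follows that $h^2\le(16\theta/\gamma+8/B^2)D^2$. Hence

$$|\nu-\nu'|\le2h\le CD/B,\qquad|a-a'|\le CD.$$

Changing $S$ to $S'$ with $a$ fixed changes $F$, in norm, by at most $CB\sqrt{\theta h}\le CD/B$. For fixed $S$, the function $F$ is pointwise Lipschitz in $a$, also across $a=0$, and

$$\|\partial_aF\|\le CB\|A_a\|/\gamma+\|2/r\|\le C\big(B\sqrt\theta/\gamma+1/B+\sqrt{\theta/\gamma}\big)\le C/B.$$

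Altogether $\|G-G'\|\le CD/B$. Choose $B=C/\delta$ with $C$ large. Then $D\le2\|q-q'\|$, and

$$\|G-G'\|\le\tfrac\delta2\|q-q'\|.\tag{10}$$

*Step 3: the values.* Using $\langle x-F,x\rangle=\langle x'-F',x'\rangle=0$, we find

$$g'-g-\tfrac12\langle G+G',q'-q\rangle=\tfrac12(a+a')(\nu'-\nu)-\tfrac12\big(\langle F,x'\rangle-\langle F',x\rangle\big).\tag{11}$$

For real $s,t$, checking the four sign cases gives

$$\big|st_+-\tfrac12(s_+^2+t_+^2)\big|\le\tfrac12(s-t)^2.$$

By this inequality and (9), up to an error of at most $|F-F'|^2$, the function $F\cdot x'-F'\cdot x$ equals $2(a+a')$ on $S\setminus S'$, $-2(a+a')$ on $S'\setminus S$, and $0$ elsewhere. Since $\nu'-\nu=2(|S|-|S'|)$, the main terms in (11) cancel. So (11) is at most $\frac12\|F-F'\|^2$ in absolute value.

Together with (10), this shows that $g$ and $G$ are well-defined functions of $q$ and satisfy (4) with $M=\delta$. Let $g$ be the extension given by Theorem 1. The data with $|S|=1/2$ and $a=0$ show that $\|\nabla g(0)\|\le2B$.

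*Step 4: stationary points.* Put $\sigma_0=\sqrt{\gamma\alpha}/9$, and let $q,a,\pi,u,v,N$ be as in the statement. By (2) and (3), we can choose a branch $S$ containing $q$ such that $v\ge0$ on $S\setminus N$ and $u\ge0$ on $S^c\setminus N$.

Let $\bar q=(\bar w,\bar x)$ be the data point of $(S,a)$, and let $(\bar u,\bar v)=\bar x-F$. Then $(\bar u,\bar v)\cdot(x-\bar x)\ge0$ everywhere, and $(u,v)\cdot(x-\bar x)\le0$ outside $N$. The map $q\mapsto q-\nabla g(q)$ is strongly monotone with modulus $1/2$, and $|\bar x|\le B+2$ pointwise. Hence

$$\tfrac12\|q-\bar q\|^2\le\sigma_0\|q-\bar q\|+\|(u,v)\|(B+2)\sqrt\tau.$$

The norm $\|(u,v)\|$ is bounded in terms of $R$ and $B$, so the last term is at most $\sigma_0^2$ for small $\tau$. It follows that

$$\|q-\bar q\|\le3\sigma_0,\qquad\|(u,v)-(\bar u,\bar v)\|\le6\sigma_0.$$

In particular $|w|\le3$.

Suppose that $a\ge\gamma$ and $|S|\ge1/8$. By Lemma 1, $(\bar u,\bar v)=(-2\sqrt a,1)$ on a set of measure at least $\alpha$. Outside $N$ we have $uv\ge0$. For $\tau\le\alpha/2$ this gives $36\sigma_0^2\ge\gamma\alpha/2$, a contradiction. Thus $a\ge\gamma$ forces $|S|<1/8$, so $\bar w\ge3/4$ and $w\ge1/2$. The case $a\le-\gamma$ is symmetric. □

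### 3.3 Finitely many pairs

We now imitate $g$ in finite dimension for a prescribed number of queries.

Let $\mathcal H_m$ be $\mathbb R^{1+2m}$ with squared norm $w^2+\frac1m\sum_i(y_i^2+z_i^2)$. Rescaling the pairs makes this norm Euclidean and preserves $X$, (2) and (3). An *ordering* of the pairs identifies $\mathcal H_m$ isometrically with the subspace of $\mathcal H$ given by step functions with $m$ equal steps. For $N\subset(0,1)$, let $Z_N$ be the orthogonal projection of $\mathcal H$ that sets $x=0$ on $N$.

**Lemma 3.** *Let $g:\mathcal H\to\mathbb R$ have $\delta$-Lipschitz gradient, with $0<\delta\le1/2$. Let $T\in\mathbb N$ and $R,e,\tau>0$. There are $m$ and a rule that answers each of $T$ successive queries $q^k\in\mathcal H_m$, $\|q^k\|\le R$, by an affine function. After the last query, there are:*

1. *a $C^\infty$ function $\tilde g$ on $\mathcal H_m$, with $3\delta$-Lipschitz gradient, that equals the $k$-th answer near $q^k$ for every $k$;*
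2. *an ordering and a union $N$ of steps, with $|N|\le\tau$, such that $\|\nabla\tilde g(q^k)-Z_N\nabla g(Z_Nq^k)\|\le e$ for every $k$.*

*Proof.* *Step 1: approximate answers.* We first give provisional values and gradients that are as close as we wish to those of $g^*=g\circ Z_N$. The ordering and $N$ are determined only at the end.

Fix $\epsilon\in(0,1)$ and $m_0=1$. For $k=1,\dots,T$, make the following choices, none of which depends on the queries.

- Choose $M_k$ with $R^2/M_k^2\le\tau/T$ and $(M_l+K_l)R/M_k\le\epsilon/T$ for all $l<k$.
- Choose a finite $\epsilon$-net $\Gamma_k$ of the disc of radius $M_k$ in $\mathbb R^2$. Then choose a multiple $m_k'$ of $m_{k-1}$ with $4M_k^2\,m_{k-1}\#\Gamma_k/m_k'\le\epsilon^2$.
- Let $\mathcal S_k$ be the compact set of all $(w,x)$ such that $|w|\le R$ and $x$ is a $\Gamma_k$-valued function with $m'_k$ equal steps. Choose a multiple $m_k$ of $m_k'$ such that averaging over $m_k$ equal intervals, denoted by $P_k$, moves each element of $\nabla g(\mathcal S_k)$ by at most $\epsilon$.
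- Let $K_k$ be a pointwise bound for the pairs of all elements of $P_k\nabla g(\mathcal S_k)$.

Put $m=m_T$. Before query $k$, the pairs will have been distributed evenly among $m_{k-1}$ equal intervals.

On receiving $q^k$, discard the pairs whose norm exceeds $M_k$. They form a fraction at most $R^2/M_k^2$ of all pairs. Let $Z_k$ set to zero all pairs discarded so far, and round each pair of $Z_kq^k$ to $\Gamma_k$.

Within each interval, sort the pairs by their rounded value and distribute them, in this order, among its $m'_k/m_{k-1}$ subintervals. At most $m_{k-1}\#\Gamma_k$ subintervals receive more than one value. Hence there is $\hat q^k\in\mathcal S_k$ with $\|Z_kq^k-\hat q^k\|\le2\epsilon$, whatever the later refinements. Refine the distribution arbitrarily to $m_k$ intervals. The provisional value and gradient are

$$g(\hat q^k),\qquad Z_kP_k\nabla g(\hat q^k).$$

Both are determined at this stage.

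At the end we have an ordering. Let $N$ be the union of the steps of the discarded pairs, so that $|N|\le\tau$. Replacing $Z_k$ by $Z_N$ changes $Z_kq^k$ and the provisional gradient by at most $\epsilon$ each. Thus $\|Z_Nq^k-\hat q^k\|\le3\epsilon$, and the provisional gradient is within $4\epsilon$ of $\nabla g^*(q^k)=Z_N\nabla g(Z_Nq^k)$. The provisional value is within $3\epsilon\sup_{\|q\|\le R+3}\|\nabla g(q)\|$ of $g^*(q^k)$.

*Step 2: exactly consistent answers.* Put $e_T=e$, and choose $r_k\in(0,1]$ and $e_{k-1}\in(0,e_k/4]$ backwards in $k$ as follows. First take $3\delta r_k\le e_k/2$.

The gradient of $g^*$ is $\delta$-Lipschitz. At two points whose distance lies in $[r_k,2R]$, its values and gradients therefore satisfy (4) for $M=2\delta$ with slack at least $\delta r_k^2/4$. Take $e_{k-1}$ so small that errors of size $e_{k-1}$ in these data cannot use up the slack. This choice depends only on $\delta$, $r_k$ and $R$.

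Run Step 1 on all queries, with accuracy $e_0$. We maintain that the first $k$ actual answers satisfy (4) with $M=2\delta$ and are within $e_k$ of the data of $g^*$.

- If $q^k$ is at distance at least $r_k$ from all earlier queries, return the provisional answer. It is consistent by the choice of $e_{k-1}$.
- Otherwise, use Theorem 1 to interpolate the earlier answers on $\mathcal H_m$ with $M=2\delta$. Return the value and gradient of this interpolant at $q^k$. Comparing with $g^*$ from a query within distance $r_k$, we see that both errors are at most $2e_{k-1}+3\delta r_k\le e_k$.

*Step 3: smoothing.* Regard each answer as an affine function on a small ball around its query. Distinct queries satisfy (4) strictly for $M=3\delta$, so (4) holds on the union of the balls if they are small enough. Extend by Theorem 1, and convolve with a symmetric mollifier of smaller radius. This gives $\tilde g$. □

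**Proposition 3.** *There is an absolute constant $\delta_0>0$ with the following property. For $\delta\in(0,\delta_0]$ and $\gamma\in(0,1/2]$, there are $\sigma\ge\exp(-C\gamma^{-2}\delta^{-4})$ and $B_0\le C/\delta$ such that, for every $T$, some rule answers $T$ arbitrary queries in some space $\mathbb R^{1+2m}$ consistently with a $C^\infty$ function $H$ satisfying:*

1. *$\|\nabla^2H-I\|\le C\delta$ everywhere, and $\|\nabla H(0)\|\le B_0$;*
2. *$H$ slides at every queried point, with constants $(\gamma,\sigma)$.*

*The function $H$ depends on the queries, but $m$ depends only on $\delta$, $\gamma$ and $T$.*

*Proof.* Take $g$ and $\sigma_0$ from Lemma 2. Put

$$B_0=\|\nabla g(0)\|+1,\qquad R=B_0/\delta,\qquad\sigma=e=\sigma_0/2,$$

and let $\tau$ correspond to $R$ in Lemma 2. Use Lemma 3 with $T+1$ queries and radius $2R$. Submit to it the point $0$, and then every query of norm at most $2R$.

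Let $\chi$ be a smooth cutoff equal to $1$ for $\|q\|\le R$ and to $0$ for $\|q\|\ge2R$, with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Set

$$H(q)=\tfrac12\|q\|^2-\chi(q)\big(\tilde g(q)-\tilde g(0)\big).$$

All derivatives of $H$ at a query are known when the query is answered. We have $\|\nabla\tilde g(0)\|\le B_0$. On the ball of radius $2R$ this gives $\|\nabla\tilde g\|\le7\delta R$ and $|\tilde g-\tilde g(0)|\le14\delta R^2$. Item 1 follows.

Let a query $q$ be $\sigma$-M-stationary for $H-aw$, with $|a|\le1$ and perturbation $\pi$. By (2), $\langle\nabla H(q)-\pi,q\rangle=aw$. Hence $(1-C\delta)\|q\|\le B_0+2$, and so $\|q\|<R$ if $\delta_0$ is small. Therefore $\nabla H(q)=q-\nabla\tilde g(q)$.

The point $Z_Nq$ now satisfies the hypotheses of Lemma 2 with the perturbation

$$Z_N\big(\pi+\nabla\tilde g(q)-\nabla g(Z_Nq)\big),$$

whose norm is at most $\sigma+e=\sigma_0$. This proves (5). □

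## 4 Lower bounds for the subproblem

We link many sliding variables by a weak coupling that can be discovered only one block at a time.

Fix $T\ge1$ and $d=\lceil8\log(4T^2)\rceil$. Let $\psi(w)=\tanh(3w)$. Let $\Psi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. For $s\in\{\pm1\}^{T\times d}$, $\delta>0$ and $w\in\mathbb R^{T\times d}$, put

$$p_0=1,\qquad p_t=\frac1d\sum_{i=1}^ds_{t,i}\psi(w_{t,i}),\qquad\varphi_s(w)=-\delta d\sum_{t=1}^T\Psi(p_{t-1})(1+p_t).$$

With $q_{t,i}=(w_{t,i},y_{t,i},z_{t,i})$, we consider objectives of the form

$$f=\varphi_s(w)+\sum_{t,i}H_{t,i}(q_{t,i}).\tag{12}$$

**Lemma 4.** *Let $\delta$ be smaller than a suitable absolute constant, and let $\gamma=\delta\psi'(3)$.*

1. *We have $\|\nabla^2\varphi_s\|\le C\delta$, and all first partial derivatives of $\varphi_s$ lie in $[-1,1]$.*
2. *Suppose that $(q_{t,i})$ is $\sigma\sqrt{d/20}$-M-stationary for (12), and that each $H_{t,i}$ slides at $q_{t,i}$ with constants $(\gamma,\sigma)$. Then $p_T>3/4$.*
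3. *Let $s$ be uniformly random. If a procedure has access to $s$ only through queries to $\varphi_s$, then with probability at least $3/4$ we have $p_T<1/2$ at each of its first $T$ queries.*

*Item 2 remains true if M is replaced by C, both there and in Definition 2.*

*Proof.* As a function of $p\in[-1,1]^T$, the sum in $\varphi_s$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The Jacobian of $w\mapsto p$ has norm at most $3/\sqrt d$. The Hessian of $p_t$ is diagonal, is supported on block $t$, and has entries of size at most $C/d$. This proves item 1.

In item 2, all but at most $d/20$ of the points $q_{t,i}$ are $\sigma$-stationary for $H_{t,i}-a_{t,i}w_{t,i}$, where

$$a_{t,i}=-\frac{\partial\varphi_s}{\partial w_{t,i}}=\delta s_{t,i}\psi'(w_{t,i})\big[\Psi(p_{t-1})+\Psi'(p_t)(1+p_{t+1})\big].$$

The last term is absent for $t=T$. Suppose that $p_{t-1}>3/4$. For each stationary $q_{t,i}$, (5) gives $|w_{t,i}|\le3$, hence $s_{t,i}a_{t,i}\ge\gamma$, and hence $s_{t,i}w_{t,i}\ge1/2$. As $\psi(1/2)>0.9$, we get

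$$p_t\ge0.95\cdot0.9-0.05>3/4.$$

Induction from $p_0=1$ proves item 2, for either notion of stationarity.

For item 3, consider the modified run in which query $k$ is answered using only the terms $t\le k$ of $\varphi_s$. Query $k$ of this run is independent of the rows $t\ge k$ of $s$. By Hoeffding's inequality, with probability at least $1-T^2e^{-d/8}\ge3/4$, we have $p_t<1/2$ at query $k$ for all $k\le t\le T$. On this event the omitted terms vanish near each query, so the modified run is the true run. □

We can now prove the main result.

**Theorem 2.** *For every $\kappa>1$ there is $c(\kappa)>0$ with the following property. For every $\varepsilon>0$ there are $n$ and $m$ such that, for every deterministic algorithm, there is $f\in\mathcal F_\kappa$ on $\mathbb R^{n+2m}$ for which none of the first $\lfloor c(\kappa)\varepsilon^{-2}\rfloor$ queries is $\varepsilon$-M-stationary. For $\kappa\le2$, one can take $c(\kappa)=\exp(-C(\kappa-1)^{-6})$.*

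*Proof.* The classes $\mathcal F_\kappa$ increase with $\kappa$, so we may assume that $\kappa\le2$. Let $\delta$ be a small absolute multiple of $\kappa-1$, and let $\gamma=\delta\psi'(3)$. Take $\sigma$ and $B_0$ from Proposition 3; they do not depend on $T$.

Run a deterministic algorithm on (12). For each $H_{t,i}$, answer with a separate copy of the rule of Proposition 3. These rules do not use $s$, so the algorithm together with the rules is a procedure as in item 3 of Lemma 4. Hence there is an $s$ for which $p_T<1/2$ at the first $T$ queries.

Fix this $s$ and the functions $H_{t,i}$ produced by this run. They define a function $f$ consistent with all answers, so the algorithm makes the same queries when run on $f$. By item 2 of Lemma 4, none of these queries is $\sigma\sqrt{d/20}$-M-stationary. Moreover,

$$\|\nabla^2f-I\|\le C\delta,\qquad\|\nabla f(0)\|\le(B_0+1)\sqrt{dT}.$$

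It remains to normalize. Put $\mu=1-C\delta$ and $L=(B_0+1)\sqrt{dT}/\mu$. By the choice of $\delta$, we have $(1+C\delta)/\mu\le\kappa$. Thus

$$\hat f(x)=\frac{f(Lx)}{\mu L^2}$$

belongs to $\mathcal F_\kappa$. The numbers $\mu$ and $L$ are fixed in advance, so any algorithm for $\hat f$ is also an algorithm for $f$.

A point $x$ is $\varepsilon$-M-stationary for $\hat f$ exactly when $Lx$ is $\varepsilon\mu L$-M-stationary for $f$. Finally, $\varepsilon\mu L\le\sigma\sqrt{d/20}$ whenever

$$T\le\frac{\sigma^2}{20(B_0+1)^2}\,\varepsilon^{-2}.$$

The stated value of $c(\kappa)$ follows from $\sigma\ge\exp(-C\delta^{-6})$ and $B_0\le C/\delta$. □

**Corollary 1.** *For every fixed $\kappa>1$, the dimension-free deterministic oracle complexity of $\varepsilon$-M-stationarity over $\mathcal F_\kappa$ is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$. Any constant $c(\kappa)$ for which Theorem 2 holds is at most $(K+2)4^{-K}$, with $K$ as in Proposition 2.*

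*Proof.* Combine Theorem 2 with Proposition 1, and then with Proposition 2 for $\varepsilon=2^{-K}$. □

### 4.1 Randomized algorithms and C-stationarity

For a larger condition number, one explicit quadratic slides at every point. It is built from an iterated tent map, as in Nesterov's nonsmooth Chebyshev–Rosenbrock function [8]. Each relation is enforced by a square, as in [5].

**Lemma 5.** *For every $\gamma\in(0,1]$ there are $m$, $\sigma>0$ and a quadratic $H$ on $\mathbb R^{1+2m}$, with $\frac4{25}I\preceq\nabla^2H\preceq\frac{144}{25}I$, such that (5) holds at every $\sigma$-C-stationary point of $H-aw$ with $|a|\le1$.*

*Proof.* Let $\beta=7/5$ and $b_j=(\beta/2)^j$. For $1\le j\le m$, put $t_j=y_j-z_j$ and $r_j=y_j+z_j-b_j$. Let $r_0=w$ and $t_{m+1}=0$. Define

$$e_j=t_j-\beta r_{j-1},\qquad H=\frac12\sum_{j=1}^{m+1}e_j^2+(1-\beta^2)\sum_{j=1}^my_jz_j.$$

In the orthonormal coordinates $w$ and $(y_j\pm z_j)/\sqrt2$, the Hessian is block diagonal. Its blocks are

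$$\begin{pmatrix}\beta^2&-\sqrt2\beta\\-\sqrt2\beta&1+\beta^2\end{pmatrix},\qquad\begin{pmatrix}1+\beta^2&-2\beta\\-2\beta&1+\beta^2\end{pmatrix},\qquad1+\beta^2.$$

All their eigenvalues lie in $[(\beta-1)^2,(\beta+1)^2]$.

Apart from the product term, which does not affect (2), the derivatives in $y_j$ and $z_j$ are $\pm e_j-\beta e_{j+1}$. At a $\sigma$-C-stationary point we therefore have $|\beta e_1+a|\le\sigma$ and

$$|e_j|\le\beta|e_{j+1}|+2\sigma,\qquad|\operatorname{sign}(t_j)e_j-\beta e_{j+1}|\le\sigma\ \text{ if }t_j\ne0.\tag{13}$$

Since $\beta^2<2$, we can choose $m$, and then $\sigma\le\gamma/10$, so that $\beta^{m+1}(b_m+10\sigma)\le\gamma/4$.

Suppose first that $r_m\le b_m+5\sigma$. As $r_m\ge-b_m$, we have $|e_{m+1}|\le\beta(b_m+5\sigma)$. By (13), $|e_j|+5\sigma\le\beta(|e_{j+1}|+5\sigma)$. Hence $\max_j|e_j|\le\gamma/4$ and $|a|<\gamma$.

Otherwise, the inequalities $r_j>b_j$ and $e_{j+1}<-5\sigma$ hold for $j=m$. Whenever they hold, $t_j\ne0$, and (13) gives $\operatorname{sign}(t_j)e_j\le e_{j+1}$. Consequently

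$$\beta\operatorname{sign}(t_j)\,r_{j-1}=|t_j|-\operatorname{sign}(t_j)e_j>2b_j=\beta b_{j-1}.$$

For $j\ge2$, the bound $r_{j-1}\ge-b_{j-1}$ forces $t_j>0$, so both inequalities pass to $j-1$. At $j=1$ we obtain $\operatorname{sign}(t_1)w>1$ and $\operatorname{sign}(t_1)a>0$, together with $\max_j|e_j|=|e_1|$.

In both cases, the second part of (5) holds and $\max_j|e_j|\le0.8$. Iterating

$$|r_{j-1}|-b_{j-1}\le\big(|r_j|-b_j+|e_j|\big)/\beta$$

and using $|r_m|=|e_{m+1}|/\beta$ gives $|w|\le1+0.8/(\beta-1)=3$. □

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1/2)$, there is a random function $f\in\mathcal F_{37}$ of $O(\varepsilon^{-2}\log(1/\varepsilon))$ variables such that, for every randomized algorithm, with probability at least $3/4$, none of the first $\lfloor c\varepsilon^{-2}\rfloor$ queries is $\varepsilon$-C-stationary.*

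*Proof.* Fix $\delta$ in Lemma 4 so that $\|\nabla^2\varphi_s\|\le10^{-3}$. In (12), let $s$ be uniformly random, and let every $H_{t,i}$ be the quadratic of Lemma 5 for $\gamma=\delta\psi'(3)$.

The spectrum of $\nabla^2f$ lies in $[0.159,\,5.761]$, and $\|\nabla f(0)\|\le C\sqrt{dT}$. There are $O(dT)$ variables. By Lemma 4, with probability at least $3/4$, none of the first $T$ queries is $\sigma\sqrt{d/20}$-C-stationary. Here $\sigma$ is an absolute constant. Normalizing as in the proof of Theorem 2 gives the result. □

## 5 Final remarks

The results of [1] show that, under their constraint qualifications, keeping complementarity in the AL subproblems keeps the multipliers bounded. We have shown that solving these subproblems accurately is hard for a reason unrelated to conditioning. No fixed bound $\kappa>1$ gives a deterministic inner solver a dimension-free guarantee of better order than projected gradient. This covers Newton, active-set and swap strategies, although the problem on each branch is almost a projection.

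The theorems have the following limits.

- The dimension in Theorem 2 is obtained by compactness and may be enormous. Bounds that depend on $m$ are therefore not excluded for small $\kappa$.
- The hard objectives are not quadratic, and their third derivatives are not bounded uniformly in $\varepsilon$. Our results are compatible with fast local convergence of Newton's method on a fixed nondegenerate problem.
- We have not proved that randomized algorithms, or C-stationarity, obey the same lower bound for $\kappa$ close to $1$. Lemma 3 adapts the function to the queries, and Lemma 2 uses condition (3).
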